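\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\def\d{\textup{d}}
\allowdisplaybreaks

\begin{document}

\title{Bounded relative error for high-dimensional factor and truncated vine copula models by hypercontractive resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we construct a rare event simulation algorithm whose relative error is bounded uniformly in the dimension and in the marginal distributions. Let $S$ be a sum of monotone functions of $d$ dependent risks, and let $\kappa$ be the smallest probability of interest. The algorithm returns one weighted sample, from which every tail probability $u$ of $S$ is estimated without bias and with variance at most $\max\{u,\kappa\}^2$. For factor models with a fixed number of factors, in which every loss increases with the factors, the cost is $d$ times a polynomial in $\ln(d/\kappa)$. This includes Archimedean copulas of Marshall--Olkin type. The same cost is attained for simplified regular vine copulas with a fixed truncation level and a first tree of bounded degree. Without the degree bound, the cost is polynomial in $d$ and $\ln(1/\kappa)$. The pair copulas must satisfy a growth condition, which we verify for the Gaussian, $t$, Clayton, Gumbel, Frank and Joe families with parameters in compact sets. Cost counts real arithmetic operations and evaluations of the model functions. The proofs rest on a dimension-free hypercontractive inequality for stratified importance sampling of ranks. A lower bound shows that a cost of the form $d\cdot\mathrm{polylog}(d/\kappa)$ cannot be improved except in the power of the logarithm.
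\end{abstract}

\textbf{MSC2020 subject classifications}: 65C05, 62H05, 60E15.

\section{Introduction}

A basic task in risk management is to calculate $u=P(S>p)$ for a large threshold $p$, where
\begin{align}\label{loss}
S=\varphi_1(X_1)+\cdots+\varphi_d(X_d),\qquad X_i=F_i^{-1}(U_i).
\end{align}
Here $F_1,\ldots,F_d$ are the marginal cumulative distribution functions (CDFs), the law of $(U_1,\ldots,U_d)$ is a copula, and the $\varphi_i$ are monotone. Linear $\varphi_i$ give the loss of a portfolio, and step functions give a credit loss. The choice $\varphi_i(x)=1\{x>a_i\}$ and $p=d-1$ gives the corner event $\{X_1>a_1,\ldots,X_d>a_d\}$. When $d$ is large, the usual models are factor copulas, Archimedean copulas and truncated regular vine (R-vine) copulas, cf. Krupskii and Joe \cite{KJ}, Brechmann et al. \cite{BCA}, and Joe \cite{Joe}.

Crude Monte Carlo needs a number of operations of order $d/u$ to reach a fixed relative error. Cheng et al. \cite{CFP} reduce the variance by the transform likelihood ratio method: they write $\bm X=g(\bm V)$ for a simpler vector $\bm V$ and tilt $\bm V$ exponentially. For bivariate corner events, they prove logarithmic efficiency in the standard normal case and bounded relative error in the standard $t$ and Clayton cases. They treat R-vines of dimensions three and four numerically, and they close by asking for algorithms that are both fast and accurate. We take up this question in arbitrary dimension.

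Most efficiency results are tied to a particular model and a particular limit. Glasserman and Li \cite{GL} and Glasserman et al. \cite{GKS} obtain logarithmic efficiency for large credit portfolios under Gaussian factor copulas. Bassamboo et al. \cite{BJZ} and Cui et al. \cite{CTY} obtain bounded relative error for $t$-type and Archimedean credit models, in regimes where one common shock causes the event. Deo and Murthy \cite{DM} obtain logarithmic efficiency for a wide class of copulas and losses under regular variation assumptions. Wang et al. \cite{WKT} give bounds with explicit dependence on the dimension for Gaussian events with one smooth dominating point. Guarantees for all inputs come instead from approximate counting. Polynomial-time schemes are known for independent summands, cf. Li and Shi \cite{LS}, and for knapsack constraints under finite-state sources, cf. Gopalan et al. \cite{Gop}. For weighted fair Bernoulli summands, Feng and Jin \cite{FJ} reach cost $d^{3/2}$ up to logarithmic factors, however small $u$ is. We know of no earlier algorithm with bounded relative error and polynomial cost for truncated vines, and of none with almost linear cost for arbitrary margins, even under independence.

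This study has four parts. First, we prove a hypercontractive inequality for a stratified importance sampling rule, valid in every dimension (Theorem~\ref{hyper}). It shows that the rule can be applied to any number of independent variables at once, with an error governed by the rarity of the event and not by the number of variables. Second, we deduce bounded relative error for all probabilities above a level $\kappa$, at cost $d\cdot\mathrm{polylog}(d/\kappa)$, in monotone models with a fixed number of factors (Theorem~\ref{factor}). No smoothness is needed. Third, we obtain the same accuracy for simplified R-vines of fixed truncation level whose pair copulas satisfy a growth condition (Theorem~\ref{vine}). The dependence may have either sign. The cost is always polynomial, and it is again $d\cdot\mathrm{polylog}(d/\kappa)$ if the first tree has bounded degree. Fourth, we give a guarantee for value at risk (VaR) and a lower bound on the cost. Throughout, the margins may be light-tailed, heavy-tailed or discrete, and no tilting parameter has to be optimized.

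Several ingredients are borrowed. Merging compressed distributions along a binary tree appears in Gawrychowski et al. \cite{GMW} and, for particle systems, in Lindsten et al. \cite{Lin}. Averaging over all combinations of independent samples is the product-form estimator of Kuntz et al. \cite{KCJ}. Keeping extreme ranks at a finer resolution is the principle of relative-error quantile sketches, cf. Cormode et al. \cite{Cor}. Our discretization of a vine is a stochastic mesh in the sense of Broadie and Glasserman \cite{BG}, and tensorization by Minkowski's inequality is the classical argument of Bonami \cite{Bon} and Beckner \cite{Bec}. What is new is the hypercontractivity of the sampling steps, which removes the powers of $d$ from the number of points that must be kept.

Section~\ref{method} presents the sampling rule and the merging algorithm. Section~\ref{models} applies them to copula models, and Section~\ref{concl} concludes. The proofs are collected in two appendices.

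\section{Importance Sampling with Rank Resampling}\label{method}

Fix $d\ge2$ and $\kappa\in(0,1/2]$, and put $\ell=\ln(d/\kappa)$. All functions are Borel measurable. We write $\nu f=\int f\,\d\nu$ and $\|Z\|_2=(E[Z^2])^{1/2}$, and $\delta_x$ is the unit mass at $x$. One unit of cost is charged for an operation on real numbers (arithmetic, comparison, $\exp$ or $\ln$), for a uniform random number, and for an evaluation of one of the functions that specify the model.

We call a random finite measure $\hat\nu$ on $\R$ \emph{$\kappa$-accurate for $S$} if, for every nondecreasing $\Upsilon:\R\to[0,1]$, the estimator $\hat u=\hat\nu\Upsilon$ of $u=E[\Upsilon(S)]$ satisfies
\begin{align}\label{accurate}
E[\hat u]=u,\qquad \Var(\hat u)\le\max\{u,\kappa\}^2 .
\end{align}
Take $\Upsilon(s)=1\{s>p\}$ and average $n$ independent copies. The relative standard deviation is then at most $n^{-1/2}$ for every $p$ with $P(S>p)\ge\kappa$.

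Let $J=\lceil\log_2(1/\kappa)\rceil$, and partition $(0,1)$ into the intervals
\[
B_j=(1-2^{1-j},\,1-2^{-j}],\quad j=1,\ldots,J,\qquad B_{J+1}=(1-2^{-J},1).
\]
Given an integer $M\ge2$, draw independent uniform points $V_{j1},\ldots,V_{jM}$ in each $B_j$. The \emph{rank rule} is the random probability measure
\[
\hat\lambda=\sum_{j=1}^{J+1}\frac{|B_j|}{M}\sum_{a=1}^M\delta_{V_{ja}},
\]
which has $N=M(J+1)$ atoms. It is a stratified importance sample from a density roughly proportional to $1/\max\{1-v,\kappa\}$, and so it is a relative of the hazard rate twisting of Juneja and Shahabuddin \cite{JS}. Hereafter $r=M/(M-1)$.

\begin{thm}\label{hyper}
Let $\hat\lambda_1,\ldots,\hat\lambda_b$ be independent rank rules. Let $f:(0,1)^b\to[\kappa,1]$ be nondecreasing in each argument. Then $Z=(\hat\lambda_1\otimes\cdots\otimes\hat\lambda_b)f$ has mean $\int f$, and
\[
\|Z\|_2\le\Big(\int f^r\Big)^{1/r}\le\kappa^{-1/M}\int f .
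\]
\end{thm}

Theorem~\ref{hyper} is proved in Appendix~1.

Thus $M$ of order $\ln(1/\kappa)$ gives bounded relative error for every $b$. However, $Z$ is a sum of $N^b$ terms. We estimate this sum by applying the same rule repeatedly to partial sums of the loss.

A \emph{finite model} consists of variables $z_1,\ldots,z_b$, each with at most $q$ values, and a list of terms. The term $a$ has an index set $I_a\subset\{1,\ldots,b\}$, a weight $w_a(z_{I_a})\ge0$ and a loss $s_a(z_{I_a})\in[-\infty,\infty)$. The product $\prod_aw_a$ must be a probability mass function, and the total loss is $S^*=\sum_as_a$. In our applications there are $O(d)$ variables and terms.

A \emph{tree decomposition} is a tree whose nodes $t$ carry sets $K_t\subset\{1,\ldots,b\}$, such that each $I_a$ lies in some $K_t$, and the nodes containing any given index form a nonempty subtree. The sets $I_a$ have \emph{treewidth at most $k$} if this is possible with $|K_t|\le k+1$ for all $t$. We use the following result of Bodlaender \cite{Bod} and Bodlaender and Hagerup \cite{BH}. For fixed $k$, if the treewidth is at most $k$, one can find in linear time a rooted binary tree decomposition with $O(b)$ nodes, depth $D=O(\ln(2b))$, and $|K_t|\le3k+3$.

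Fix such a decomposition, and assign each term to one node $t$ with $I_a\subset K_t$. Let $w_t$ be the product of the weights, and $s_t$ the sum of the losses, assigned to $t$. Let $K_t^0$ be the intersection of $K_t$ with the set of its parent; at the root it is empty.

\begin{center}\textbf{Rank Resampling for a Finite Model}\end{center}
\begin{enumerate}
\item Visit the nodes in order of decreasing depth, and carry out Steps 2 and 3 at each node $t$.
\item Merge: for each assignment $x$ of the variables in $K_t^0$, form the measure
\begin{align}\label{merge}
\nu_{t,x}=\sum_{z}w_t(z)\,\delta_{s_t(z)}*\hat\nu_{t',z}*\hat\nu_{t'',z}
\end{align}
on $[-\infty,\infty)$. Here $z$ runs over the assignments of $K_t$ that extend $x$, and $*$ is convolution. The nodes $t',t''$ are the children of $t$, the subscript $z$ is restricted to $K^0_{t'}$ or $K^0_{t''}$, and the factor of a missing child is omitted.
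\item Resample: draw a new rank rule $\hat\lambda_t$. For each $x$, let $|\nu_{t,x}|$ be the total mass of $\nu_{t,x}$, and find the quantile function $Q_{t,x}$ of $\nu_{t,x}/|\nu_{t,x}|$ by sorting. Let $\hat\nu_{t,x}$ be $|\nu_{t,x}|$ times the image of $\hat\lambda_t$ under $Q_{t,x}$. A zero measure is left unchanged.
\item Return the resampled measure $\hat\nu^*$ at the root.
\end{enumerate}

\begin{proposition}\label{finite}
For a finite model of treewidth at most $k$ with $O(d)$ variables and terms, the algorithm costs $O(dq^{3k+3}N^2\ln(qN))$, with a constant depending on $k$. Its output is a probability measure. For every nondecreasing $f:[-\infty,\infty)\to[\kappa,1]$,
\[
E[\hat\nu^*f]=E[f(S^*)],\qquad \|\hat\nu^*f\|_2\le\kappa^{-(D+1)/M}E[f(S^*)].
\]
\end{proposition}

Proposition~\ref{finite} is proved in Appendix~2.

The exponent contains the number of levels of the tree, and not the number of nodes. Since $D$ is determined by the index sets alone, we may from now on choose
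\begin{align}\label{M}
M=\lceil20(D+2)\ln(1/\kappa)\rceil,\qquad\text{so that}\qquad N=O(\ln d\,\ln^2(1/\kappa)).
\end{align}

\section{Importance Sampling for Copula Models}\label{models}

In each application we replace the copula model by a random finite model and then run the algorithm of Section~\ref{method}. Subsection~\ref{secfactor} treats factor and Archimedean copulas, Subsection~\ref{secvine} treats vines, and Subsection~\ref{secvar} concerns VaR and the lower bound.

\subsection{Importance Sampling for Factor and Archimedean Copulas}\label{secfactor}

Suppose that a change of variables gives
\begin{align}\label{monotone}
S=\sum_{i=1}^dg_i(V_{I_i}),
\end{align}
where $V_1,\ldots,V_b$ are independent uniform variables on $(0,1)$ and each real-valued function $g_i$ is nondecreasing in every argument. The model functions are the $g_i$.

\begin{center}\textbf{Importance Sampling for Monotone Models}\end{center}
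\begin{enumerate}
\item Draw independent rank rules $\hat\lambda_1,\ldots,\hat\lambda_b$.
\item Form the finite model in which the $z_j$ are independent with laws $\hat\lambda_j$, and $S^*=\sum_ig_i(z_{I_i})$.
\item Apply rank resampling and return $\hat\nu=\hat\nu^*$.
\end{enumerate}

\begin{thm}\label{factor}
Assume (\ref{monotone}), where the sets $I_1,\ldots,I_d$ have treewidth at most $k$. Then $\hat\nu$ is $\kappa$-accurate for $S$. The cost is $O(dN^{3k+5}\ln N)$, and hence $O(d\,\ell^{9k+16})$, with constants depending only on $k$.
\end{thm}

Theorem~\ref{factor} is proved in Appendix~2. In the following examples the margins are arbitrary and the $\varphi_i$ are nondecreasing.

\medskip\noindent
{\bf Example 1: Factor Copulas}. In a $k$-factor copula, $U_i$ is generated by the conditional inverse method from the factors $V_1,\ldots,V_k$ and an individual variable $V_{k+i}$. This map is nondecreasing whenever the linking copulas are stochastically increasing in the factors. The treewidth is at most $k$. Gaussian factor copulas with nonnegative loadings are a special case.

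\medskip\noindent
{\bf Example 2: Archimedean Copulas}. Let the inverse generator $\zeta^{-1}$ be the Laplace transform of a positive variable $W$ with CDF $F_W$. The method of Marshall and Olkin \cite{MO} gives
$U_i=\zeta^{-1}(-\ln V_{1+i}/F_W^{-1}(V_1))$.
This is nondecreasing in both variables, and the treewidth is one.

\medskip\noindent
{\bf Example 3: The $t$ Credit Model}. Let obligor $i$ cause a fixed positive loss if $a_i'\bm Z+\epsilon_i>x_i\sqrt{W}$. Here $\bm Z$ is a $k$-dimensional standard normal vector, the $\epsilon_i$ are normal, $W$ is a scaled $\chi^2$ variable, and all of them are independent. If $a_i\ge0$ and $x_i\ge0$, then (\ref{monotone}) holds with $W=F_W^{-1}(1-V)$, and the treewidth is at most $k+1$.

\begin{rmk}
For $k$ factors one can use a balanced binary tree whose internal nodes carry only the factors, and whose leaves also carry one individual variable. The cost is then $O(dN^{k+2}\ln N)$. For independent summands, the algorithm simply merges weighted samples in pairs, at total cost $O(dN^2\ln N)$.
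\end{rmk}

\subsection{Importance Sampling for Truncated R-Vine Copulas}\label{secvine}

We consider simplified R-vines, in which a pair copula does not depend on the values of the conditioning variables. The vine is \emph{$k$-truncated}, $k\ge1$, if all pair copulas beyond the first $k$ trees are independence copulas. Theorem~\ref{factor} does not apply in general. The conditional inverse map need not be monotone, and one component can depend on all the earlier uniform variables.

Let $\sigma(y)=1/(1+e^{-y})$, and put $Y_i=\sigma^{-1}(U_i)$. We call a $C^1$ function on $\R^j$ \emph{moderate} with constants $K\ge1$ and $\gamma\ge0$ if it and its partial derivatives are bounded in absolute value by $K(1+|y_1|+\cdots+|y_j|)^\gamma$. A pair copula is \emph{$(K,\gamma)$-regular} if it has a positive density $c$ such that $\ln c(\sigma(x),\sigma(y))$ is moderate with these constants.

\begin{proposition}\label{families}
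The following pair copulas and their rotations are regular: Gaussian and $t$ with correlation in $(-1,1)$, Clayton with parameter $\vartheta>0$, Gumbel and Joe with $\vartheta\ge1$, and Frank with $\vartheta\ne0$. The constants can be chosen uniformly on compact sets of parameters.
\end{proposition}

Proposition~\ref{families} is proved in Appendix~2.

Call two indices \emph{neighbors} if they form the conditioned pair of an edge in one of the first $k$ trees, and let $\Delta$ be the largest number of neighbors of an index. We use the standard sampling order of an R-vine, cf. Di{\ss}mann et al. \cite{Dis} and Joe \cite{Joe}. After relabeling, the set $\pi(i)$ of neighbors of $i$ smaller than $i$ has at most $k$ elements, and any two of them are neighbors. The conditional law of $U_i$ given $U_1,\ldots,U_{i-1}$ depends only on $U_{\pi(i)}$. Its density is a product of at most $k$ pair-copula densities. Their arguments, and the conditional CDF itself, are compositions of depth at most $k$ of the conditional CDFs of the pair copulas, which are called $h$-functions. Eliminating the indices in the order $d,\ldots,1$ shows that the sets $\{i\}\cup\pi(i)$ have treewidth at most $k$.

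The model functions are the $\varphi_i$, the $F_i^{-1}$, the pair-copula densities, and the $h$-functions with their inverses. Let $P_i(\cdot\,|x)$ be the law of $Y_i$ given $Y_{\pi(i)}=x$, and let $f_i(\cdot\,|x)$ be its density. Write $S=\sum_is_i(Y_i)$, where $s_i=\varphi_i\circ F_i^{-1}\circ\sigma$ is monotone. Set
\[
R_0=\ln(40d/\kappa^2),\qquad R=\lceil R_0+\ln(1/\kappa)\rceil+1,\qquad
\chi(y)=e^{-\max\{|y|-R_0,\,0\}}\,1\{|y|\le R\}.
\]
If all pair copulas are $(K,\gamma)$-regular, Lemma~\ref{closure} in Appendix~2 gives a number $\Lambda\ge1$ that bounds every partial derivative of every $\ln f_i$ when all arguments lie in $[-R,R]$. We may take $\Lambda=C_1R^{c_1}$, where $C_1$ and $c_1$ depend only on $(k,K,\gamma)$. Partition $[-R,R]$ into cells of length
\[
\tau=1/\lceil10(\Delta+1)\Lambda\rceil .
\]

\begin{center}\textbf{Importance Sampling for Truncated R-Vine Copulas}\end{center}
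\begin{enumerate}
\item For each $i$ and each cell $I$, draw $3M$ pairs $(\xi,\xi')$ of uniform points in $I$, all independently. For $x\in[-R,R]^{\pi(i)}$, give the point $\xi$ the weight
\begin{align}\label{weights}
\hat P_i(\xi|x)=\frac1{6M}\Big[P_i(I|x)+\tau\big\{f_i(\xi|x)-f_i(\xi'|x)\big\}\Big].
\end{align}
The weight of $\xi'$ is obtained by exchanging $\xi$ and $\xi'$.
\item Let $z_i$ range over the points drawn for $i$ and one extra state $\partial$, with $s_i(\partial)=-\infty$. If no coordinate of $z_{\pi(i)}$ is $\partial$, then $z_i=\xi$ has conditional probability $\hat P_i(\xi|z_{\pi(i)})\chi(\xi)$, and $\partial$ has the remaining probability. Otherwise $z_i=\partial$. Put $S^*=\sum_is_i(z_i)$.
\item Apply rank resampling to this finite model, and discard the mass of $\hat\nu^*$ at $-\infty$.
\item Draw one independent crude sample $\bm Y^\circ$, with loss $S^\circ$. Add an atom of mass $1-\prod_i\chi(Y_i^\circ)$ at $S^\circ$, and return the resulting measure $\hat\nu$.
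\end{enumerate}

\begin{thm}\label{vine}
Let the copula in (\ref{loss}) be a $k$-truncated simplified R-vine whose pair copulas are all $(K,\gamma)$-regular. Let the margins be arbitrary, and let each $\varphi_i$ be either nondecreasing or nonincreasing. Then the weights (\ref{weights}) are positive, and $\hat\nu$ is $\kappa$-accurate for $S$. The cost is at most
\[
C\,d\,\Delta^{3k+3}\,\ell^{\,c},
\]
where $C$ and $c$ depend only on $(k,K,\gamma)$.
\end{thm}

Theorem~\ref{vine} is proved in Appendix~2.

\begin{rmk}
(1) Since $\Delta<d$, the cost is polynomial in $d$ and $\ln(1/\kappa)$ for every vine structure of fixed truncation level. (2) Neighbors are at distance at most $k$ in the first tree. Hence the cost is $d\cdot\mathrm{polylog}(d/\kappa)$ when that tree has bounded degree; for a D-vine, $\Delta\le2k$. (3) For fixed $d$ one may take $k=d-1$, so no truncation is needed. This covers both vine examples of Cheng et al. \cite{CFP}.
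\end{rmk}

\begin{rmk}
The weights (\ref{weights}) in a cell add up to exactly $P_i(I|x)$, for every $x$. Ordinary likelihood ratios have this total only on average, so they introduce an error for each of the $d$ variables, even for one that has no influence on the event.
\end{rmk}

\subsection{Value at Risk and a Lower Bound}\label{secvar}

Neither algorithm uses the threshold, so one output also serves to estimate quantiles. Let $\mathrm{VaR}_\alpha=\inf\{p:P(S>p)\le\alpha\}$.

\begin{cor}\label{var}
Let $\bar\nu$ be the average of $n$ independent $\kappa$-accurate measures, and let $\hat p=\inf\{p:\bar\nu((p,\infty))\le\alpha\}$. If $\kappa\le\alpha\le1/2$ and $0<\varepsilon<1$, then
\[
P\big(\mathrm{VaR}_{(1+\varepsilon)\alpha}\le\hat p\le\mathrm{VaR}_{(1-\varepsilon)\alpha}\big)\ge1-\frac5{n\varepsilon^2}.
\]
\end{cor}

The next result shows that the factor $d$ must be multiplied by a power of $\ln(1/\kappa)$, even under independence.

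\begin{proposition}\label{lower}
Let $S=X_1+\cdots+X_d$ with independent summands. Suppose an algorithm accesses the margins only by evaluating their quantile functions, and returns a $\kappa$-accurate measure for all margins. Then, for some margins, its expected number of evaluations is at least $d\ln(1/\kappa)/\{10\ln(20d)\}$.
\end{proposition}

Both statements are proved in Appendix~2.

\section{Conclusions}\label{concl}

We have shown that speed and accuracy are compatible for additive losses in two large classes of high-dimensional copula models. For monotone models of bounded treewidth, and for truncated vines with regular pair copulas and bounded degree, the cost $d/\kappa$ of crude Monte Carlo is replaced by $d\cdot\mathrm{polylog}(d/\kappa)$, uniformly over all margins. For the other vines of fixed truncation level with regular pair copulas, the cost is polynomial.

The results are theoretical, and we report no numerical experiments. The exponents are large and grow with $k$, and rounding errors have not been analyzed. Lowering the exponents is the main step toward a practical method. It also remains open whether the dependence on $\Delta$ can be removed for the standard families when the dependence is not monotone.

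\section*{Appendix 1: Proof of Theorem \ref{hyper}}

The first lemma turns a variance bound into a hypercontractive inequality.

\begin{lem}\label{entropy}
Let $\mu$ be a probability measure, let $G$ take values in $[\kappa,1]$, and put $m=\mu G$. Suppose a random variable $\hat G$ has mean $m$ and
\begin{align}\label{varcond}
\Var(\hat G)\le\frac mM\int\frac{(G-m)^2}{\max\{m,G\}}\,\d\mu .
\end{align}
Then $\|\hat G\|_2\le(\mu G^r)^{1/r}$.
\end{lem}

\noindent{\bf Proof}~~
Put $g=G/m$ and $\mathcal E=\int g\ln g\,\d\mu$. Taylor's formula at $x=1$ gives
\[
x\ln x-x+1\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad x>0.
\]
Hence (\ref{varcond}) implies $E[\hat G^2]\le m^2(1+2\mathcal E/M)$. Jensen's inequality for the probability measure $g\,\d\mu$ gives $\mu g^r\ge e^{(r-1)\mathcal E}$. Since $(r-1)/r=1/M$, we obtain
$(\mu G^r)^{2/r}\ge m^2e^{2\mathcal E/M}\ge E[\hat G^2]$. \hfill$\Box$

\medskip
We now prove the theorem for $b=1$. Let $G:(0,1)\to[\kappa,1]$ be nondecreasing, with integral $m$. Clearly $E[\hat\lambda G]=m$. For $j\le J$ and $v\in B_j$, monotonicity gives
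\[
|B_j|\,G(v)=2^{-j}G(v)\le\int_{1-2^{-j}}^1G\le m .
\]
For $v\in B_{J+1}$ we have $|B_{J+1}|\,G(v)\le\kappa\le m$. Thus $|B_j|\max\{m,G\}\le m$ on every $B_j$, and
\[
\Var(\hat\lambda G)\le\frac1M\sum_j|B_j|\int_{B_j}(G-m)^2\le\frac mM\int_0^1\frac{(G-m)^2}{\max\{m,G\}} .
\]
Lemma~\ref{entropy} gives the first inequality of the theorem.

For general $b$ we use Minkowski's integral inequality. Since $r\le2$, every nonnegative random function $G$ and every nonrandom measure $\mu$ satisfy
\begin{align}\label{mink}
\big\|(\mu G^r)^{1/r}\big\|_2\le\Big(\int\|G(v)\|_2^r\,\mu(\d v)\Big)^{1/r}.
\end{align}
Take $G(v)=(\hat\lambda_2\otimes\cdots\otimes\hat\lambda_b)f(v,\cdot)$. This function is nondecreasing, takes values in $[\kappa,1]$, and is independent of $\hat\lambda_1$. Moreover, $Z=\hat\lambda_1G$. Apply the case $b=1$ conditionally on $G$, then (\ref{mink}), and then the induction hypothesis $\|G(v)\|_2^r\le\int f(v,\cdot)^r$. This gives $\|Z\|_2\le(\int f^r)^{1/r}$. The same induction gives $E[Z]=\int f$. Finally, since $\kappa\le f\le1$,
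\begin{align}\label{last}
\Big(\int f^r\Big)^{1/r}\le\Big(\int f\Big)^{1-1/M}\le\kappa^{-1/M}\int f .
\end{align}
This proves the theorem. \hfill$\Box$

\section*{Appendix 2: Proofs of Propositions \ref{finite}--\ref{lower}, Theorems \ref{factor} and \ref{vine}, and Corollary \ref{var}}

\noindent{\bf Proof of Proposition \ref{finite}}~~
Each resampled measure has at most $N$ atoms. Hence, at one node, the measures (\ref{merge}) have at most $q^{3k+3}N^2$ atoms in total. Forming and sorting them gives the stated cost.

The root has depth $0$. For $0\le j\le D+1$, let $A_j$ be the union of the sets $K_t$ over the nodes of depth less than $j$. Let $w^{(j)}$ be the product of the $w_t$, and $s^{(j)}$ the sum of the $s_t$, over these nodes. Let $T_j$ be the set of nodes of depth $j$, and define
\begin{align}\label{Zj}
Z_j=\sum_zw^{(j)}(z)\int f\Big(s^{(j)}(z)+\sum_{t\in T_j}x_t\Big)\prod_{t\in T_j}\hat\nu_{t,z}(\d x_t),
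\end{align}
where $z$ runs over the assignments of $A_j$. Then $Z_0=\hat\nu^*f$ and $Z_{D+1}=E[f(S^*)]$.

By the subtree property, $K_t\cap A_j=K_t^0$ for $t\in T_j$, and $A_{j+1}\setminus A_j$ is the disjoint union of the sets $K_t\setminus K_t^0$, $t\in T_j$. Therefore, if each $\hat\nu_{t,z}$ in (\ref{Zj}) is replaced by $\nu_{t,z}$ and expanded by (\ref{merge}), the result is $Z_{j+1}$. Resampling preserves total masses, so $Z_j=1$ for all $j$ when $f\equiv1$. It follows that $\hat\nu^*$ is a probability measure, and that the numbers
\[
\omega(z)=w^{(j)}(z)\prod_{t\in T_j}|\nu_{t,z}|
\]
add up to one.

Fix $j\le D$, and condition on the rank rules at all depths greater than $j$. For $\omega(z)>0$, put
\[
f_z(v)=f\Big(s^{(j)}(z)+\sum_{t\in T_j}Q_{t,z}(v_t)\Big),\qquad v\in(0,1)^{T_j}.
\]
This function is nondecreasing in every argument and takes values in $[\kappa,1]$. We have
\[
Z_j=\sum_z\omega(z)\Big(\bigotimes_{t\in T_j}\hat\lambda_t\Big)f_z,\qquad Z_{j+1}=\sum_z\omega(z)\int f_z .
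\]
By Theorem~\ref{hyper} and the triangle inequality, $Z_j$ has conditional mean $Z_{j+1}$ and conditional $L^2$ norm at most $\kappa^{-1/M}Z_{j+1}$. No independence between different $z$ is needed here. Thus $E[Z_j]=E[Z_{j+1}]$ and $\|Z_j\|_2\le\kappa^{-1/M}\|Z_{j+1}\|_2$. Iterating over $j=0,\ldots,D$ proves the claim. \hfill$\Box$

\medskip
The next lemma is the final step in the proofs of both Theorems~\ref{factor} and~\ref{vine}. Fix a nondecreasing $\Upsilon:\R\to[0,1]$, put $\Upsilon(-\infty)=0$, and let $f=\kappa+(1-\kappa)\Upsilon$.

\begin{lem}\label{combine}
Consider a random finite model with nonrandom index sets, and let $Z$ be the expectation of $f(S^*)$ given the model. Suppose that $E[Z]=\kappa+(1-\kappa)u'$ and $\|Z\|_2\le\kappa^{-1/M}E[Z]$. If $M$ is given by (\ref{M}), then $\hat\nu^*\Upsilon$ has mean $u'$ and variance at most $0.95\max\{u',\kappa\}^2$.
\end{lem}

\noindent{\bf Proof}~~
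Apply Proposition~\ref{finite} conditionally on the model. The variable $\hat\nu^*f=\kappa+(1-\kappa)\hat\nu^*\Upsilon$ has mean $E[Z]$. Its second moment is at most $\kappa^{-2(D+2)/M}(E[Z])^2\le e^{1/10}(E[Z])^2$. Since $\kappa\le1/2$,
\[
\Var(\hat\nu^*\Upsilon)\le(e^{1/10}-1)\Big(u'+\frac\kappa{1-\kappa}\Big)^2\le9(e^{1/10}-1)\max\{u',\kappa\}^2,
\]
and $9(e^{1/10}-1)<0.95$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{factor}}~~
The function $v\mapsto f(\sum_ig_i(v_{I_i}))$ satisfies the assumptions of Theorem~\ref{hyper}, and its integral is $\kappa+(1-\kappa)u$. Its integral against $\hat\lambda_1\otimes\cdots\otimes\hat\lambda_b$ is the variable $Z$ of Lemma~\ref{combine}. This gives (\ref{accurate}). After unused variables are dropped, $b\le(k+1)d$. The cost follows from Proposition~\ref{finite} with $q=N=O(\ell^3)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{families}}~~
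A rotation only permutes the arguments $x,y$ and changes their signs, so it preserves regularity. Put $v_1=\sigma(x)$ and $v_2=\sigma(y)$.

For the Gaussian copula, $z(y)=\Phi^{-1}(\sigma(y))$ has the bounded derivative $\Phi(z)\{1-\Phi(z)\}/\Phi'(z)$. The function $\ln c$ is a quadratic polynomial in $z(x)$ and $z(y)$, so it is moderate.

For the $t$ copula, let $T$ be the univariate $t$ CDF and $z(y)=T^{-1}(\sigma(y))$. Then $z'=T(z)\{1-T(z)\}/T'(z)=O(1+|z|)$. Up to a constant, $\ln c$ is a linear combination of terms $\ln(1+Q)$, where $Q$ is a positive definite quadratic form in one or both of $z(x),z(y)$. The derivative of such a term in a coordinate $z$ is $O(1/(1+|z|))$. Hence the gradient in $(x,y)$ is bounded.

The Frank density is positive and $C^1$ on the closed unit square, so it is regular.

For the remaining families, call a positive function $F$ \emph{admissible} if $\ln F$ is moderate in $(x,y)$. Admissibility is preserved by sums, products, real powers and the addition of a nonnegative constant. It also passes from $F$ to $\ln(1+F)$ and to $1-e^{-F}$, because $\ln\ln(1+e^t)$ and $\ln(1-\exp(-e^t))$ have derivatives in $(0,1]$. The functions $v_i$ and $\bar v_i=1-v_i$ are admissible. Hence so are
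\[
a_i=-\ln v_i=\ln(1+\bar v_i/v_i),\qquad 1-v_i^\vartheta=1-e^{-\vartheta a_i},
\]
and, by symmetry, $1-\bar v_i^\vartheta$. The three densities are
\begin{align*}
\text{Clayton:}\quad&(1+\vartheta)(v_1v_2)^{-1-\vartheta}w^{-2-1/\vartheta},&w&=v_1^{-\vartheta}+v_2^{-\vartheta}(1-v_2^\vartheta),\\
\text{Joe:}\quad&(\bar v_1\bar v_2)^{\vartheta-1}w^{1/\vartheta-2}(w+\vartheta-1),&w&=\bar v_1^\vartheta+\bar v_2^\vartheta(1-\bar v_1^\vartheta),\\
\text{Gumbel:}\quad&e^{-w}(v_1v_2)^{-1}(a_1a_2)^{\vartheta-1}w^{1-2\vartheta}(w+\vartheta-1),&w&=(a_1^\vartheta+a_2^\vartheta)^{1/\vartheta}.
\end{align*}
Every factor except $e^{-w}$ is admissible by the rules above. In the Gumbel case, $w$ is admissible and $w\le a_1+a_2\le2+|x|+|y|$. Thus $w$ itself is moderate, and $e^{-w}$ is admissible too. All the bounds used are uniform on compact sets of parameters. \hfill$\Box$

\begin{lem}\label{closure}
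Under the assumptions of Theorem~\ref{vine}, each $\ln f_i(y|x)$ is moderate in $(x,y)$, with constants depending only on $(k,K,\gamma)$.
\end{lem}

\noindent{\bf Proof}~~
Sums and compositions of moderate functions are moderate, with constants that depend only on those of the parts. The function $\ln\sigma'$ is moderate, since $|(\ln\sigma')'|\le1$. By the description of the conditional densities in Subsection~\ref{secvine}, it therefore suffices to show that $\sigma^{-1}(h(\sigma(y)|\sigma(x)))$ is moderate for each $h$-function of a regular pair copula. Below, constants depend only on $(K,\gamma)$.

Put $\beta(x,y)=\ln c(\sigma(x),\sigma(y))$, $\rho(x,y)=e^{\beta(x,y)}\sigma'(y)$, $t=2+|x|+|y|$ and $\varepsilon=1/(Kt^\gamma)$. Moving one argument by at most $\varepsilon$ changes each of $\rho$ and $e^\beta\sigma'(x)$ by a factor of at most $e^2$. Since the margins are uniform, $\int e^{\beta(x,y)}\sigma'(x)\,\d x=1$ for almost every $y$. By Fatou's lemma this integral is at most one for every $y$. Restricting it to an interval of length $\varepsilon$ gives $e^\beta\sigma'(x)\le e^2/\varepsilon$. As $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$, we obtain
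\begin{align}\label{tail}
\rho(x,y)\le4e^2Kt^\gamma e^{|x|-|y|}.
\end{align}
By (\ref{tail}) and dominated convergence, $\int\rho(x,s)\,\d s=1$ for every $x$, and
\[
A(x,y)=h(\sigma(y)|\sigma(x))=\int_{-\infty}^y\rho(x,s)\,\d s
\]
is $C^1$ and may be differentiated under the integral sign.

Integration over $[y-\varepsilon,y]$ gives $A\ge e^{-2}\varepsilon\rho(x,y)$. Hence $-\ln A$ and $\partial_y\ln A=\rho/A$ are nonnegative and bounded by a polynomial in $t$. To bound $\partial_xA$, split the integral at $|s|=L$, where $L=2(|x|-\ln A)$, and use (\ref{tail}) for $|s|>L$. This gives
\[
|\partial_xA|\le K(1+|x|+L)^\gamma A+Ct^{2\gamma}e^{|x|-L/2}=\big\{K(1+|x|+L)^\gamma+Ct^{2\gamma}\big\}A .
\]
Thus $\ln A$ is moderate. The same argument applies to $1-A=\int_y^\infty\rho(x,s)\,\d s$. Hence $\sigma^{-1}(A)=\ln A-\ln(1-A)$ is moderate. The other $h$-function is treated by exchanging $x$ and $y$. \hfill$\Box$

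\medskip\noindent{\bf Proof of Theorem \ref{vine}}~~
Write $\eta=\Lambda\tau$, so that $\tau\le\eta\le1/\{10(\Delta+1)\}\le1/20$.

\emph{Step 1: the weights.} On a cell $I$, the density $f_i(\cdot\,|x)$ varies by a factor of at most $e^\eta$, and its average is $P_i(I|x)/\tau$. Hence $\tau|f_i(\xi|x)-f_i(\xi'|x)|\le(e^\eta-1)P_i(I|x)$. Since $2-e^\eta\ge e^{-2\eta}$,
\begin{align}\label{wbound}
e^{-2\eta}P_i(I|x)\le6M\hat P_i(\xi|x)\le e^\eta P_i(I|x).
\end{align}
The weights are therefore positive. They add up to $P_i(I|x)$ in each cell, so the finite model is well defined. If one coordinate of $x$ moves by at most $2\tau$ inside $[-R,R]$, then $P_i(I|x)$ changes by a factor of at most $e^{2\eta}$. By (\ref{wbound}), each weight then changes by a factor of at most $e^{5\eta}$.

Fix $x$ and a bounded function $G$, and write $\mu=P_i(\cdot\,|x)$. The sum of $\hat P_i(\xi|x)G(\xi)$ over the points of the cell $I$ is the average of $3M$ independent copies of
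\[
W_I=\mu(I)\frac{G(\xi)+G(\xi')}2+\frac\tau2\big\{f_i(\xi|x)-f_i(\xi'|x)\big\}\big\{G(\xi)-G(\xi')\big\}.
\]
Since $\mu(I)=\tau E[f_i(\xi|x)]$,
\begin{align}\label{unb}
E[W_I]=\mu(I)E[G(\xi)]+\tau\,\mathrm{Cov}\big(f_i(\xi|x),G(\xi)\big)=\int_IG\,\d\mu .
\end{align}
Subtracting a constant $m$ from $G$ changes $W_I$ by a constant. Using (\ref{wbound}), and then $\mu(I)/\tau\le e^\eta f_i(y|x)$ for $y\in I$, we obtain
\begin{align}\label{cellvar}
\Var(W_I)\le e^{2\eta}\frac{\mu(I)^2}\tau\int_I(G-m)^2\,\d y\le\frac32\,\mu(I)\int_I(G-m)^2\,\d\mu .
\end{align}

\emph{Step 2: a substitute for monotonicity.} Define $H_d(y)=\Upsilon(\sum_js_j(y_j))\prod_j\chi(y_j)$. For arguments in $[-R,R]$, define recursively
\[
H_{i-1}(y_1,\ldots,y_{i-1})=\sum_\xi\hat P_i(\xi|y_{\pi(i)})\,H_i(y_1,\ldots,y_{i-1},\xi),
\]
where $\xi$ runs over all the points drawn for $i$. Put $H_i=0$ if some argument is outside $[-R,R]$, and let $G_i=\kappa+(1-\kappa)H_i$. Then $G_i$ takes values in $[\kappa,1]$ and depends only on the points drawn for indices greater than $i$. The constant $G_0$ is the expectation of $f(S^*)$ given the finite model.

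Fix $y_1,\ldots,y_{i-1}\in[-R,R]$ and the points drawn for indices greater than $i$. Put $G(y)=G_i(y_1,\ldots,y_{i-1},y)$, $\mu=P_i(\cdot\,|y_{\pi(i)})$ and $m=\mu G$. We claim that
\begin{align}\label{key}
\mu(I)\max\{m,G(y)\}\le2m\qquad\text{for every cell $I$ and every $y\in I$.}
\end{align}
On the two outermost cells we have $H_i\le\chi(y)\le\kappa$, so $G(y)\le2\kappa\le2m$.

For any other cell $I$, let $I'$ be the adjacent cell on the right if $s_i$ is nondecreasing, and on the left otherwise. For $y\in I$ and $y'\in I'$, we have $s_i(y')\ge s_i(y)$ and $|y-y'|\le2\tau$. Expand $H_i$ as a sum over the points drawn for $i+1,\ldots,d$, and replace $y$ by $y'$ in each term. The factor $\Upsilon$ does not decrease. The factor $\chi(y)$ changes by a factor of at most $e^{2\eta}$. At most $\Delta$ weights depend on $y$, and each changes by a factor of at most $e^{5\eta}$. Hence $G(y')\ge e^{-(5\Delta+2)\eta}G(y)$. Since also $\mu(I')\ge e^{-\eta}\mu(I)$,
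\[
m\ge\int_{I'}G\,\d\mu\ge e^{-(5\Delta+3)\eta}\mu(I)G(y)\ge e^{-1/2}\mu(I)G(y).
\]
This proves (\ref{key}).

\emph{Step 3: tensorization.} Keep the conditioning of Step 2. Since $G=\kappa$ outside $[-R,R]$,
\[
G_{i-1}(y_1,\ldots,y_{i-1})=\kappa\,\mu(\R\setminus[-R,R])+\sum_\xi\hat P_i(\xi|y_{\pi(i)})G(\xi).
\]
By (\ref{unb}), this has conditional mean $m$. By (\ref{cellvar}) and (\ref{key}), its conditional variance is at most
\[
\frac1{3M}\sum_I\frac32\,\mu(I)\int_I(G-m)^2\,\d\mu\le\frac mM\int\frac{(G-m)^2}{\max\{m,G\}}\,\d\mu .
\]
Apply Lemma~\ref{entropy}, and then remove the conditioning by (\ref{mink}). This gives
\[
\|G_{i-1}(y_1,\ldots,y_{i-1})\|_2^r\le\int\|G_i(y_1,\ldots,y_{i-1},y)\|_2^r\,P_i(\d y|y_{\pi(i)}).
\]
If one of $y_1,\ldots,y_{i-1}$ is outside $[-R,R]$, both sides equal $\kappa^r$. Iterating over $i$, and using the same recursion for the means, we find
\[
E[G_0]=E[G_d(\bm Y)],\qquad \|G_0\|_2\le\big(E[G_d(\bm Y)^r]\big)^{1/r}\le\kappa^{-1/M}E[G_0].
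\]
The last inequality follows as in (\ref{last}). Thus Lemma~\ref{combine} applies with $u'=E[\Upsilon(S)\prod_i\chi(Y_i)]\le u$.

\emph{Step 4: the correction and the cost.} The last step of the algorithm adds the independent term $\Upsilon(S^\circ)\{1-\prod_i\chi(Y_i^\circ)\}$, whose mean is $u-u'$. Each $Y_i^\circ$ is standard logistic, so the second moment of this term is at most
\[
P\big(\max_i|Y_i^\circ|>R_0\big)\le2de^{-R_0}=\kappa^2/20 .
\]
Together with Lemma~\ref{combine}, this proves (\ref{accurate}).

Each variable of the finite model has at most $q=1+12MR/\tau$ states. Here $M=O(\ell^2)$, $R=O(\ell)$ and $1/\tau=O(\Delta\ell^{c_1})$. The tables of weights cost $O(dq^{k+1})$, and the crude sample costs $O(d)$. Since $\ln(qN)=O(\ell)$, Proposition~\ref{finite} gives the stated total. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{var}}~~
Write $u(p)=P(S>p)$ and $\bar u(p)=\bar\nu((p,\infty))$. At $p=\mathrm{VaR}_{(1-\varepsilon)\alpha}$ we have $u(p)\le(1-\varepsilon)\alpha$ and $\Var(\bar u(p))\le\alpha^2/n$. By Chebyshev's inequality,
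\[
P(\hat p>p)\le P(\bar u(p)>\alpha)\le\frac1{n\varepsilon^2}.
\]
For $p<\mathrm{VaR}_{(1+\varepsilon)\alpha}$ we have $u(p)>(1+\varepsilon)\alpha$, so
\[
P(\bar u(p)\le\alpha)\le\frac{u(p)^2}{n\{u(p)-\alpha\}^2}\le\frac4{n\varepsilon^2}.
\]
These events increase with $p$, and their union contains $\{\hat p<\mathrm{VaR}_{(1+\varepsilon)\alpha}\}$. Adding the two bounds proves the claim. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{lower}}~~
Put $\beta=20d$ and $L=\lfloor\ln(1/\kappa)/\ln\beta\rfloor+1$. Let $a_0=0$, and let $a_j=(2d)^j$ and $A_j=(1-\beta^{1-j},1-\beta^{-j}]$ for $j=1,\ldots,L$. In the base model, every quantile function equals $a_{j-1}$ on $A_j$, and equals $a_L$ on $(1-\beta^{-L},1)$. In the model $(i,j)$, the quantile function of $X_i$ is raised to $a_j$ on $A_j$, and nothing else changes. Let $\hat u_j$ be the estimate of $P(S\ge a_j)$, and consider the event $E_j=\{\hat u_j\ge\beta^{1-j}/2\}$.

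Since $da_{j-1}<a_j$, the event $S\ge a_j$ requires some summand to be at least $a_j$. In the base model its probability is therefore at most $d\beta^{-j}$, and Markov's inequality gives $P(E_j)\le1/10$. In the model $(i,j)$ its probability $u$ is at least $\beta^{1-j}\ge\kappa$. Thus $\Var(\hat u_j)\le u^2$, and Cantelli's inequality gives $P(E_j)\ge P(\hat u_j>u/2)\ge1/5$.

Run the algorithm on both models with the same random numbers. The two runs agree unless the base run evaluates $F_i^{-1}$ at a point of $A_j$. It must therefore do so with probability at least $1/10$. The intervals $A_j$ are disjoint, so the expected number of evaluations in the base model is at least $dL/10$. \hfill$\Box$

\end{document}
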